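# The price of guaranteed convergence in few-pass preconditioning of primal-dual algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The diagonal preconditioners of Pock and Chambolle are computed in one pass over the matrix $K$ and come with a convergence guarantee for every $K$. We determine how much can be gained by spending more. We consider rules that read the rows of $K$ in order, make $p$ passes with $s$ bits of memory, and output from that memory a fixed pair of preconditioners, diagonal or not. On each input, the rule may cause divergence with probability at most $\delta$, where $\delta\ge0$ is below a small constant. For $C\log n\le d\le n$, we give well-conditioned random $2n\times n$ linear systems with $d$ nonzeros per row on which every such rule leads to
$$\Omega\Big(\min\Big\{d,\ \frac{nd}{ps},\ \sqrt{\frac{n\log(1/\delta)}{ps}}\Big\}\Big)$$
iterations per digit of accuracy, from a worst-case starting point. A constant number suffices when $\|K\|$ is known. As a function of the product $ps$, the bound is attained up to logarithmic factors. In particular, among rules with $\delta=0$ and nearly linear $ps$, the Pock–Chambolle rule is optimal on these systems up to logarithmic factors.

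## 1. Introduction

Pock and Chambolle [17] solve convex saddle-point problems
$$\min_{x}\max_{y}\ \langle Kx,y\rangle+G(x)-F^*(y)\tag{1}$$
by a preconditioned version of the algorithm in [7],
$$\begin{cases}x^{k+1}=(I+\mathrm T\partial G)^{-1}(x^k-\mathrm TK^Ty^k)\\ y^{k+1}=(I+\Sigma\partial F^*)^{-1}\big(y^k+\Sigma K(x^{k+1}+\theta(x^{k+1}-x^k))\big).\end{cases}\tag{2}$$
Here $\mathrm T,\Sigma$ are symmetric positive definite and $\theta\in[0,1]$. They prove convergence for $\theta=1$ under the condition
$$\|\Sigma^{1/2}K\mathrm T^{1/2}\|<1.\tag{3}$$
They also show that this norm is at most one, for every $K$, if $\mathrm T$ and $\Sigma$ are diagonal with entries
$$\tau_j=\Big(\sum_i|K_{ij}|^{2-\alpha}\Big)^{-1},\qquad\sigma_i=\Big(\sum_j|K_{ij}|^{\alpha}\Big)^{-1},\qquad\alpha\in[0,2],\tag{4}$$
where $0^0=0$.

Rule (4) is now part of large-scale LP solvers [2]. It needs one pass over $K$, stores one number per row and column, and cannot fail. However, it ignores cancellation between entries, so its steps can be far too short. Later work raised the constant in (3) to the sharp value $\sqrt{4/3}$ [14], designed non-diagonal preconditioners for graphs [16], and optimized diagonal scalings by semidefinite programming [18]. This leaves a question: can a rule that is about as cheap as (4), and equally safe, avoid the short steps?

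We show that it cannot, for rules that read $K$ sequentially by rows and fix $\mathrm T,\Sigma$ before the iteration starts. Let $B$ be the number of passes times the number of memory bits, and let $\delta$ be the permitted probability of divergence. For $2n\times n$ matrices with $O(d)$ nonzeros per row and column, put
$$R=\max\Big\{1,\ \min\Big\{d,\ \frac{nd}{B},\ \sqrt{\frac{n\log(1/\delta)}{B}}\Big\}\Big\},\tag{5}$$
where the last term is infinite if $\delta=0$. Up to logarithms, $R$ is the unavoidable slowdown relative to scalar steps computed from the exact norm.

- For small $\delta$ and $C\log n\le d\le n$, every rule loses a factor $\Omega(R)$ on most members of a family of sign matrices, even if its output is not diagonal (Theorem 1).
- For $B\ge C\log^4n$, some rule with free access to random bits loses only $O(R\log^{3/2}n)$, with probability $0.99$, on every such matrix with integer entries of size at most $n$. For $\delta=0$ this rule is deterministic (Theorem 2).

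On the dense matrices of the family, (4) loses a factor of order $n$. With memory for a few vectors, a rule that never fails needs $\Omega(n/\log n)$ passes to remove this loss. The randomized power method [11] removes it in $O(\log n)$ passes, but occasionally fails.

The closest earlier lower bounds concern norm estimation. Li and Woodruff [12] show that a linear sketch approximating $\|K\|$ within a factor $\rho$ has dimension $\Omega(n^2/\rho^4)$. Their bound does not cover repeated passes. For randomized matrix-vector methods, logarithmic lower bounds are known [19]. Braverman et al. [6] give multi-pass bounds for Schatten norms in row order. Kamath, Price and Woodruff [10] give bounds for heavy hitters that depend on $\delta$ much as (5) does, with an application to rank-one approximation. These matrix streaming bounds are sublinear in $n$, so they do not constrain a rule that can store one vector. Huang et al. [9] bound the deterministic communication needed to approximate all of $K^TK$, which is a more demanding task. To our knowledge, the trade-off (5) is new even for estimating $\|K\|$ alone.

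Our proof follows the quiet planting approach to certification problems [3]. It uses an averaging argument of the kind developed in information complexity [4]. The planted matrix is designed so that each group of consecutive rows in a fixed partition has exactly the unplanted distribution.

Section 1.1 defines the model. Section 2 proves the lower bound, Section 3 gives the matching rules, and Section 4 discusses what remains open.

### 1.1. Preliminaries

Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. We measure the speed of (2) on consistent linear systems $Kx=b$, that is, with $G=0$ and $F^*(y)=\langle b,y\rangle$. Let $\beta_{\min}$ and $\beta_{\max}$ be the extreme singular values of the tall matrix $\Sigma^{1/2}K\mathrm T^{1/2}$, and define
$$\Lambda=\Lambda(K;\mathrm T,\Sigma)=\beta_{\min}^{-2}\in(0,\infty].$$
The following standard computation shows that $\Lambda$ measures the number of iterations per digit. By the error we mean the distance to the set of saddle points.

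**Lemma 1.** *Let $\theta\in[0,1]$.*

*(a) If $\beta_{\max}>2$, the iterates are unbounded for some starting point.*

*(b) If $2\le\Lambda<\infty$, then for every norm and every $N$ there is a non-optimal starting point whose error after $N$ iterations is at least $e^{-N/\Lambda}$ times the initial error.*

*(c) If $\theta=1$, $\Lambda<\infty$ and (3) holds, each iteration multiplies the error by at most $e^{-1/(2\Lambda)}$ in the norm whose square is $\langle\mathrm T^{-1}x,x\rangle-2\langle Kx,y\rangle+\langle\Sigma^{-1}y,y\rangle$.*

*Proof.* Let $Kx^*=b$ and use the variables $\tilde x=\mathrm T^{-1/2}(x-x^*)$, $\tilde y=\Sigma^{-1/2}y$. The singular value decomposition splits the space into the saddle points, which are fixed, and one invariant plane for each singular value $\beta>0$. On this plane the iteration is
$$E_\beta=\begin{pmatrix}1&-\beta\\ \beta&1-(1+\theta)\beta^2\end{pmatrix}.$$
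Its characteristic polynomial equals $4-(1+2\theta)\beta^2$ at $-1$. For $\beta>2$ there is therefore an eigenvalue below $-1$, which proves (a).

Since $\det E_\beta=1-\theta\beta^2$, the spectral radius is at least $\sqrt{1-\beta^2}\ge e^{-\beta^2}$ when $\beta^2\le1/2$. The error is a norm on the plane, so (b) follows.

For $\theta=1$, the map $E_\beta$ multiplies the form $\tilde x^2-2\beta\tilde x\tilde y+\tilde y^2$ by exactly $1-\beta^2$. The splitting is orthogonal for the norm in (c), which proves (c). □

A *rule with $p$ passes and $s$ bits* has a state in $\{0,1\}^s$ and a finite random string $\omega$, which it may consult freely. It reads the rows of $K$ in order, $p$ times. After each row, the new state is an arbitrary function of the old state, the row, the row and pass numbers, and $\omega$. The output $(\mathrm T,\Sigma)$ is an arbitrary function of the final state and $\omega$. The *budget* of the rule is $B=ps\ge1$.

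A product with $K$ or $K^T$ takes one pass. The model thus includes finite-precision power and Lanczos iterations, equilibration sweeps, and their combinations.

We call $(\mathrm T,\Sigma)$ *stable* for $K$ if $\beta_{\max}\le2$. A rule is *$\delta$-safe* on a class of matrices if, for each $K$ in the class, its output is stable with probability at least $1-\delta$. By Lemma 1(a), any rule that guarantees convergence with probability $1-\delta$ is $\delta$-safe.

Let $D$ denote relative entropy, $W_2$ the quadratic Wasserstein distance, and $\gamma_d$ the standard Gaussian measure on $\mathbb R^d$. A random sign matrix has independent uniform $\pm1$ entries. We use three published results.

- **(F1)** [13] There are absolute constants $c_0,C_0>0$ such that a random $2d\times d$ sign matrix has all singular values in $[c_0\sqrt d,C_0\sqrt d]$ with probability at least $1-2e^{-c_0d}$.
- **(F2)** [20] Every probability measure $\mu$ on $\mathbb R^d$ satisfies $W_2(\mu,\gamma_d)^2\le2D(\mu\|\gamma_d)$.
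- **(F3)** [8, Proposition 10.1] If $S$ is an $n\times r$ standard Gaussian matrix and $X$ is fixed, then $\mathbb E\|S^TX\|\le\sqrt r\|X\|+\|X\|_F$. By Jensen's inequality, the same holds for a random sign matrix with an extra factor $\sqrt{\pi/2}$.

## 2. A lower bound for safe rules

Let $d\le n$ be powers of two and let $q=n/d$. Take sign matrices $K^1,\dots,K^q$ of size $2d\times d$ and form the block diagonal matrix. Then interleave its rows: list the first row of every block, then the second row of every block, and so on. Let $\mathcal S(n,d)$ be the set of matrices so obtained. For $d=n$, this is the set of all $2n\times n$ sign matrices.

By (F1), a uniformly random $K\in\mathcal S(n,d)$ has all singular values in $[c_0\sqrt d,C_0\sqrt d]$, except with probability $2ne^{-c_0d}$. For such $K$, the steps $\tau=\sigma=1/(2\|K\|)$ give $\Lambda=O(1)$. Rule (4) gives $\tau_j=1/(2d)$ and $\sigma_i=1/d$ for every $\alpha$, and hence $\Lambda=\Theta(d)$.

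We will show that a rule with a small budget cannot rule out a large singular value, and so has to take short steps.

### 2.1. A hidden singular vector

Fix a power of two $t\le d$ and put $h=2d/t$. Divide the rows into $t$ consecutive *stripes* of equal length. Each stripe contains $h$ rows of every block.

We generate $K$ by taking the signs of a real array $Z$ with the same blocks. Write $Z_a$ for stripe $a$, and $Z_a^\ell\in\mathbb R^{h\times d}$ for its part in block $\ell$. Under the standard Gaussian law $\gamma$ of $Z$, the matrix $K$ is uniform on $\mathcal S(n,d)$.

Next draw $\zeta=(\ell,u,v)$ with independent components: $\ell$ uniform in $\{1,\dots,q\}$, $u$ uniform in $\{\pm1\}^{2d}$, and $v\sim\gamma_d$. Split $u$ into $u_1,\dots,u_t\in\{\pm1\}^h$ and put
$$w_a=h^{-1/2}(Z_a^\ell)^Tu_a\in\mathbb R^d.$$
The *planted law* $\pi_\zeta$ gives the vectors $w_a$ independent laws $N(v/\sqrt2,I/2)$. All components of $Z$ orthogonal to these remain independent standard Gaussians. After averaging over $v$, each individual stripe is exactly standard Gaussian.

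For a given rule, let the *transcript* $\Pi$ be the list of its states at the end of each stripe in each pass. It has $Bt$ bits, and together with $\omega$ it determines the output.

**Lemma 2.** *Fix $\omega$, and let $\gamma^\Pi$ and $\pi_\zeta^\Pi$ be the laws of the transcript under $\gamma$ and $\pi_\zeta$. Then*
$$\mathbb E_\zeta\,D(\gamma^\Pi\|\pi_\zeta^\Pi)\le Bt^2/n.$$

*Proof.* An array produces a given transcript exactly when each stripe, in each pass, takes the recorded incoming state to the recorded outgoing state. These arrays therefore form a product set $\mathcal R=\mathcal R_1\times\dots\times\mathcal R_t$. Fix such a set with $\gamma(\mathcal R)>0$.

For fixed $\ell,u$, let $\mu_a$ be the law of $w_a$ under $\gamma$ conditioned on $Z_a\in\mathcal R_a$. The density of $N(v/\sqrt2,I/2)$ with respect to $\gamma_d$ is
$$\Gamma(w,v)=2^{d/2}\exp\big(\sqrt2\langle w,v\rangle-\tfrac12\|w\|^2-\tfrac12\|v\|^2\big).$$
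The stripes are independent under both $\gamma$ and $\pi_\zeta$, so
$$\frac{\pi_\zeta(\mathcal R)}{\gamma(\mathcal R)}=\prod_{a=1}^tf_a(v),\qquad f_a(v)=\int\Gamma(w,v)\,\mu_a(dw).\tag{6}$$

Since $\Gamma$ is symmetric, $f_a$ is the density with respect to $\gamma_d$ of the mixture $\tilde\mu_a=\int N(w/\sqrt2,I/2)\,\mu_a(dw)$. The same mixing operation leaves $\gamma_d$ unchanged. Moreover, the relative entropy between $N(w'/\sqrt2,I/2)$ and $N(w/\sqrt2,I/2)$ is $\|w-w'\|^2/2$. Couple $\gamma_d$ and $\mu_a$ optimally. Joint convexity of $D$, followed by (F2), gives
$$-\mathbb E_v\log f_a(v)=D(\gamma_d\|\tilde\mu_a)\le\tfrac12W_2(\gamma_d,\mu_a)^2\le D(\mu_a\|\gamma_d).\tag{7}$$
(The first inequality is a familiar smoothing estimate; compare [5].)

We now average over $\ell$ and $u_a$. Let $g_1,\dots,g_h$ be the rows of a Hadamard matrix of order $h$, and let $\circ$ denote the entrywise product. For fixed $u_a$, the $qh$ vectors
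$$h^{-1/2}(Z_a^{\ell})^T(u_a\circ g_i),\qquad1\le\ell\le q,\quad1\le i\le h,$$
form an orthogonal change of coordinates of $Z_a$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence, after conditioning on $\mathcal R_a$, the relative entropies of these vectors with respect to $\gamma_d$ sum to at most $\log(1/\gamma(\mathcal R_a))$. Each $u_a\circ g_i$ is uniform when $u_a$ is, so
$$\mathbb E_{\ell,u}D(\mu_a\|\gamma_d)\le\frac1{qh}\log\frac1{\gamma(\mathcal R_a)}.\tag{8}$$

Combining (6)–(8), we obtain
$$\mathbb E_\zeta\log\frac{\gamma(\mathcal R)}{\pi_\zeta(\mathcal R)}\le\frac1{qh}\log\frac1{\gamma(\mathcal R)}.$$
Multiply by $\gamma(\mathcal R)$ and sum over transcripts. The entropy of $\Pi$ is at most $Bt\log2$, and $qh=2n/t$. The claim follows. □

The planting creates a singular value of order at least $\sqrt{dt}$. The next lemma shows that it survives both the passage to signs and the restriction to fixed large subspaces.

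**Lemma 3.** *Let $\Phi$ be the standard normal distribution function. Define $\psi\in\mathbb R^d$ by $\psi_j=2\Phi(v_j/\sqrt{2h-1})-1$, and let $W=K^\ell-u\psi^T$.*

*(a) For all $\zeta$ and $z>0$, we have $\pi_\zeta(\|W\|\ge z)\le9^{3d}e^{-z^2/32}$.*

*(b) There are absolute constants $c_1\in(0,1]$ and $C_1$ with the following property. If $P$ and $Q$ are fixed orthogonal projections of rank $d/2$ on $\mathbb R^{2d}$ and $\mathbb R^d$, then*
$$\|Pu\|\,\|Q\psi\|\ge2c_1\sqrt{dt}\tag{9}$$
*with probability at least $1-C_1/d$ over $u,v$.*

*Proof.* (a) Under $\pi_\zeta$, the $td$ columns of the matrices $Z_1^\ell,\dots,Z_t^\ell$ are independent. Column $j$ of $Z_a^\ell$ has law
$$N\Big(\frac{v_ju_a}{\sqrt{2h}},\ I-\frac{u_au_a^T}{2h}\Big).$$
Its sign vector $\xi$ thus has mean $\psi_ju_a$, and $W$ is centered.

This Gaussian law has density at most $\sqrt2$ with respect to the Gaussian with the same mean and covariance $I$. Write $\mathbb E_0$ for expectation under the latter, where the signs are independent. If $\xi'$ is an independent copy of $\xi$, Hoeffding's lemma gives $\mathbb E_0\cosh\langle g,\xi-\xi'\rangle\le e^{\|g\|^2}$ for all $g\in\mathbb R^h$. By Jensen's inequality and symmetry,
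$$\mathbb Ee^{\langle g,\xi-\mathbb E\xi\rangle}\le\mathbb E\cosh\langle g,\xi-\xi'\rangle\le1+2\,\mathbb E_0\big[\cosh\langle g,\xi-\xi'\rangle-1\big]\le2e^{\|g\|^2}-1\le e^{2\|g\|^2}.$$
Independence of the columns now gives $\mathbb Ee^{\lambda\langle y,Wx\rangle}\le e^{2\lambda^2}$ for unit vectors $x,y$. Hence $\langle y,Wx\rangle\ge z/2$ has probability at most $e^{-z^2/32}$.

The two unit spheres have $1/4$-nets of sizes at most $9^d$ and $9^{2d}$, and $\|W\|$ is at most twice the maximum of $\langle y,Wx\rangle$ over these nets. A union bound proves (a).

(b) Let $X$ have independent, identically distributed, symmetric coordinates with second and fourth moments $m_2,m_4$. For a projection $Q$ of rank $d/2$, the variable $\|QX\|^2$ has mean $m_2d/2$ and variance
$$(m_4-m_2^2)\sum_iQ_{ii}^2+2m_2^2\sum_{i\ne j}Q_{ij}^2\le m_4d.$$
Therefore $\|QX\|^2\ge m_2d/4$, except with probability $16m_4/(m_2^2d)$.

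For $X=u$ we have $m_2=m_4=1$. For $X=\psi$, note that $|\psi_j|\le|v_j|/\sqrt h$, and that $|\psi_j|\ge\Phi'(1)/\sqrt h$ when $|v_j|\ge1$. Thus $m_4\le3/h^2$ and $m_2\ge c'/h$ for an absolute $c'>0$. With probability $1-O(1/d)$, we get
$$\|Pu\|\,\|Q\psi\|\ge\frac d4\sqrt{c'/h}=\sqrt{c'dt/32}.\qquad□$$

### 2.2. Slow convergence for all preconditioners

To treat non-diagonal $\mathrm T$ and $\Sigma$, we show that being fast for one matrix restricts every other matrix for which the pair is stable.

**Lemma 4.** *Let $d\ge2$, let $K_0\in\mathcal S(n,d)$ satisfy $\Lambda(K_0;\mathrm T,\Sigma)\le\Lambda_0<\infty$, and fix a block $\ell$. There are orthogonal projections $P,Q$ of rank $d/2$, depending only on $K_0,\Sigma,\ell$, such that*
$$\|PK^\ell Q\|\le2\sqrt{\Lambda_0}\,\|K_0\|$$
*for every $K\in\mathcal S(n,d)$ for which $(\mathrm T,\Sigma)$ is stable.*

*Proof.* The two assumptions give
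$$K^T\Sigma K\preceq4\mathrm T^{-1}\preceq4\Lambda_0K_0^T\Sigma K_0.\tag{10}$$
Let $S$ be the principal submatrix of $\Sigma$ on the rows of block $\ell$. Let $P$ project onto the span of $d/2$ leading eigenvectors of $S$, and let $\lambda>0$ be the smallest of the corresponding eigenvalues. Then $S\succeq\lambda P$, and $\langle Sy,y\rangle\le\lambda\|y\|^2$ whenever $Py=0$.

The kernel of $PK_0^\ell$ has dimension at least $d/2$. Let $Q$ project onto a subspace of it of that dimension. Take $x$ in the range of $Q$, extend it by zero to the other blocks, and apply (10):
$$\lambda\|PK^\ell x\|^2\le\langle SK^\ell x,K^\ell x\rangle\le4\Lambda_0\langle SK_0^\ell x,K_0^\ell x\rangle\le4\Lambda_0\lambda\|K_0\|^2\|x\|^2.\qquad□$$

**Theorem 1.** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds. Let $n,d$ be powers of two with $c^{-1}\log(2n)\le d\le n$, and let $0\le\delta\le c$. Apply a rule of budget $B$ that is $\delta$-safe on $\mathcal S(n,d)$ to a uniformly random $K\in\mathcal S(n,d)$. Then, with probability at least $1-\eta$ over $K$ and $\omega$,*
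$$\Lambda(K;\mathrm T,\Sigma)\ge cR,$$
*where $R$ is defined in (5).*

*Proof.* Put
$$c_2=c_1^2/64,\qquad c_3=\big(c_1/(2C_0)\big)^2,\qquad\varepsilon=c_2\eta/8,$$
and fix a power of two $t_0$ with $c_2t_0\ge3\log9$. Throughout, $c$ is sufficiently small in terms of $\eta$ and the absolute constants. In particular, $2ne^{-c_0d}\le\eta/2$ and $C_1/d\le1/2$.

If $\varepsilon R<t_0$, then $cR\le1/4$. Every stable output has $\Lambda\ge1/4$, so the claim follows from $\delta\le\eta$.

Otherwise, let $t$ be the largest power of two not exceeding $\varepsilon R$. In this case $R$ equals the minimum in (5), so $t_0\le t\le d$. With $H=\min\{\log(1/\delta),c_2dt\}$, we also have
$$Bt^2/n\le\min\{\varepsilon dt,\ \varepsilon^2\log(1/\delta)\}\le\eta H/8.\tag{11}$$
Since $c_3t\ge c_3\varepsilon R/2\ge cR$, it suffices to show that $\Lambda\le c_3t$ has probability at most $\eta$. Suppose that it has larger probability.

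Call a pair $(\mathrm T,\Sigma)$ *fast* if some $K_0\in\mathcal S(n,d)$ satisfies $\|K_0\|\le C_0\sqrt d$ and $\Lambda(K_0;\mathrm T,\Sigma)\le c_3t$. By (F1), the output on a uniform input is fast with probability at least $\eta/2$. For each fast pair, fix one such $K_0$, and for each $\ell$ fix the projections $P,Q$ of Lemma 4.

Let $\mathcal A$ be the event that the output is fast and (9) holds for these projections. This event depends only on $(\omega,\zeta,\Pi)$. We compare two laws of this triple.

*The unplanted law $\nu$.* Draw $Z\sim\gamma$ independently of $(\omega,\zeta)$. Then $(u,v)$ is independent of the output and of $\ell$. Lemma 3(b) gives
$$\nu(\mathcal A)\ge\eta/4.$$

*The planted law $\pi$.* Draw $Z\sim\pi_\zeta$. If $\mathcal A$ occurs and the output is stable for the actual input $K$, then Lemma 4 gives
$$2c_1\sqrt{dt}-\|W\|\le\|PK^\ell Q\|\le2\sqrt{c_3t}\,C_0\sqrt d=c_1\sqrt{dt}.$$
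So $\mathcal A$ implies that the output is unstable or that $\|W\|\ge c_1\sqrt{dt}$. The first event has probability at most $\delta$, because $K$ is independent of $\omega$. The second has probability at most $e^{-c_2dt}$, by Lemma 3(a) and $t\ge t_0$. Thus
$$\pi(\mathcal A)\le2e^{-H}.$$

Data processing, applied to the indicator of $\mathcal A$, yields
$$\nu(\mathcal A)\log\frac1{\pi(\mathcal A)}\le D(\nu\|\pi)+\log2.$$
The pair $(\omega,\zeta)$ has the same law under $\nu$ and $\pi$. Lemma 2 and (11) therefore give $D(\nu\|\pi)\le\eta H/8$. Consequently
$$\frac\eta4(H-\log2)\le\frac{\eta H}8+\log2,$$
and so $H\le16\log2/\eta$. But $H\ge\min\{\log(1/c),\,c_2c^{-1}\log2\}$, which is a contradiction for small $c$. □

**Remark 1.** For $\delta=0$ and $B\ge n$, the theorem gives $\Lambda\ge cnd/B$, while (4) has $\Lambda=\Theta(d)$. A rule that never fails can therefore improve on (4) by at most a factor $O(B/n)$ on most of these matrices. To reach $\Lambda=O(1)$, its budget must be at least proportional to the number of nonzeros of $K$.

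**Remark 2.** Averaging and restarting can reduce the loss to its square root, but no further. In the setting and norm of Lemma 1(c), a direct computation gives $\|E_\beta z-z\|=\beta\|z\|$. Start in the plane of $\beta_{\min}$, and allow each iteration to be applied to any convex combination of earlier points. By induction, all points available after $N$ iterations have norm at most $\|z^0\|$ and lie within $N\beta_{\min}\|z^0\|$ of $z^0$. Halving the error thus takes at least $\sqrt\Lambda/2$ iterations.

### 2.3. A consequence for norm estimation

Rule (4) was introduced to avoid estimating $\|K\|$. Theorem 1 gives the cost of doing so reliably.

**Corollary 1.** *There is an absolute constant $c>0$ such that the following holds for powers of two $n\ge1/c$, for $0\le\delta\le c$ and for $1\le\rho\le c\sqrt n$. Suppose that a rule outputs a positive number $\hat L$, and that $\|K\|\le\hat L\le\rho\|K\|$ with probability at least $1-\delta$ for each $2n\times n$ sign matrix $K$. Then*
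$$ps\ge c\min\Big\{\frac{n^2}{\rho^2},\ \frac{n\log(1/\delta)}{\rho^4}\Big\}.$$

*Proof.* The steps $\tau=\sigma=1/\hat L$ define a $\delta$-safe rule. By (F1), on a uniform input it has $\Lambda\le(C_0\rho/c_0)^2$ with probability greater than $1/2$. Theorem 1 with $d=n$ and $\eta=1/2$ gives $R=O(\rho^2)$. For small $c$, the minimum in (5) then cannot equal $d$. Solving the other two cases for $B$ gives the claim. □

## 3. Matching step size rules

Scalar steps suffice to attain (5). Let $n\ge2$ be a power of two, let $1\le d\le n$, and put $L=\log_2n$. Let $\mathcal M(n,d)$ be the set of nonzero $2n\times n$ integer matrices with entries of size at most $n$ and at most $2d$ nonzeros in each row and column. It contains $\mathcal S(n,d)$ whenever the latter is defined.

Throughout this section, $K\in\mathcal M(n,d)$ has rows $K_i$, and $B\ge CL^4$ for a sufficiently large absolute constant $C$. Each rule computes an estimate $U$ of $\|K\|^2$.

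### 3.1. Deterministic rules

**Lemma 5.** *A deterministic one-pass rule with at most $B$ bits computes $U$ such that*
$$\|K\|^2\le U\le O\big(\min\{d,\ 1+ndL/B\}\big)\|K\|^2.$$

*Proof.* First take $U=2d\max_i\|K_i\|^2$, a scalar version of (4) with $\alpha=2$. It needs $O(L)$ bits and is at most $2d\|K\|^2$. By the Cauchy–Schwarz inequality,
$$\|Kx\|^2\le\sum_i\|K_i\|^2\sum_{j:K_{ij}\ne0}x_j^2\le U\|x\|^2.$$
This proves the lemma when $B=O(nL)$.

For larger $B$, a row occupies $O(dL)$ bits, so the rows can be divided into $O(1+ndL/B)$ consecutive groups that each fit in memory. Store each group $K_{(a)}$ in turn and accumulate $U=\sum_a\lceil\|K_{(a)}\|^2\rceil$. This is at least $\|K\|^2$, and each term is at most $2\|K\|^2$. Use whichever of the two rules has the better bound. □

### 3.2. Randomized rules

We use a bilinear sketch in the manner of [1, 6].

**Lemma 6.** *Let $A$ be an $n\times n$ matrix, let $r\ge r_0=320$, and let $S_1,S_2$ be independent random $n\times r$ sign matrices. With probability at least $0.9$, the matrix $Y=S_1^TAS_2$ satisfies*
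$$\|A\|\le\frac2r\|Y\|\le C_2\Big(1+\sqrt{\operatorname{rank}(A)/r}\Big)\|A\|,\tag{12}$$
*where $C_2\ge1$ is an absolute constant.*

*Proof.* For a unit vector $z$ and a random sign matrix $S$ with $r$ columns, $\|S^Tz\|^2$ has mean $r$ and variance at most $2r$. Hence
$$\Pr(\|S^Tz\|^2<r/2)\le8/r.\tag{13}$$
Applied to a leading left singular vector of a fixed matrix $X$, this gives $\|S^TX\|\ge\sqrt{r/2}\,\|X\|$, except with probability $8/r$. Two applications give the left side of (12), except with probability $0.05$.

Two applications of (F3), together with $\mathbb E\|AS_2\|_F\le\sqrt r\|A\|_F$, give $\mathbb E\|Y\|=O(r\|A\|+\sqrt r\|A\|_F)$. Since $\|A\|_F^2\le\operatorname{rank}(A)\|A\|^2$, Markov's inequality gives the right side, except with probability $0.05$. □

**Lemma 7.** *Let $0<\delta\le0.01$. A rule of budget at most $B$ computes $U$ such that $U\ge\|K\|^2$ with probability at least $1-\delta$, and*
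$$U\le O\Big(1+\sqrt{nL^3\log(1/\delta)/B}\Big)\|K\|^2$$
*with probability at least $0.99$.*

*Proof.* Put $B'=B/(C_3L^3)$, where $C_3$ is a large absolute constant. Taking $C$ large in terms of $C_3$, we may assume $B'\ge\log(200n)$. We use the following consequence of Hoeffding's inequality: if $N$ independent estimates each lie in a given interval with probability at least $0.8$, their median does so with probability at least $1-e^{-N/6}$.

*Case 1: $\log(1/\delta)\le B'$.* Apply Lemma 6 to $A=K^TK$ with
$$r=r_0\min\{n,\lceil B'/\log(1/\delta)\rceil\}.$$
We do not store $Y$. Since $Y=\sum_i(K_iS_1)^T(K_iS_2)$, a product with $Y$ or $Y^T$ can be accumulated in one pass.

Let $V$ be a random $r\times r_0$ sign matrix and let $J=\lceil\log_2(rr_0)\rceil$. By (13), applied to a leading right singular vector of $Y$, we have with probability at least $0.9$
$$\|Y\|\le\|(Y^TY)^JV\|_F^{1/(2J)}\le2\|Y\|.$$
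Computing $(Y^TY)^JV$ exactly takes $2J=O(L)$ passes and $O(r)$ integers of $O(L^2)$ bits.

Run $N=\lceil6\log(1/\delta)\rceil$ independent copies in parallel, and let $U$ be $2/r$ times the median of their estimates of $\|Y\|$. The budget is $O(NrL^3)=O(B'L^3)$, which is at most $B$. With probability at least $1-\delta$,
$$\|K\|^2\le U\le2C_2(1+\sqrt{n/r})\|K\|^2.$$

*Case 2: $\log(1/\delta)>B'$.* Now there is not enough memory to reach probability $\delta$ by repetition. Instead we reuse the memory for many independent tests and tolerate several failures.

For each dyadic interval $\mathcal I$ of row indices, let $A_{\mathcal I}=\sum_{i\in\mathcal I}K_i^TK_i$. This matrix has rank at most $|\mathcal I|$. For a singleton, let $U_{\mathcal I}=\|A_{\mathcal I}\|$. Otherwise, let $U_{\mathcal I}$ be the median of $\lceil12B'\rceil$ estimates from Lemma 6 with $r=r_0$, using independent sketches for all intervals. Call $\mathcal I$ *bad* if it violates
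$$\|A_{\mathcal I}\|\le U_{\mathcal I}\le2C_2\sqrt{|\mathcal I|}\,\|A_{\mathcal I}\|.$$
Singletons are never bad. There are fewer than $2n$ other intervals, and they are bad independently, each with probability at most $e^{-2B'}$. Define
$$f=\Big\lceil\frac{\log(1/\delta)}{B'}\Big\rceil,\qquad M=\max_{\mathcal I}\Big\lceil\frac{U_{\mathcal I}}{\sqrt{|\mathcal I|}}\Big\rceil,\qquad U=M\sqrt{2nf}.$$
Each row belongs to $O(L)$ intervals. We can therefore compute $M$ in one pass with $O(B'L^2)$ bits, storing only the running maximum and the sketches of the current intervals.

The probability that at least $f$ intervals are bad is at most $(2ne^{-2B'})^f\le e^{-B'f}\le\delta$. Suppose that fewer than $f$ are bad. Start from the full interval and split bad intervals in half until none remains. This partitions the rows into at most $f$ intervals that are not bad. Summing over this partition,
$$\|K\|^2\le\sum\|A_{\mathcal I}\|\le M\sum\sqrt{|\mathcal I|}\le M\sqrt{2nf}=U.$$

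Finally, with probability at least $1-2ne^{-2B'}\ge0.99$, no interval is bad. Then $M=O(\|K\|^2)$, and the upper bound follows from $f\le2\log(1/\delta)/B'$. □

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $n\ge2$ be a power of two, $1\le d\le n$, $B\ge C\log_2^4n$ and $0\le\delta\le0.01$. There is a rule of budget at most $B$ with scalar steps such that, for every $K\in\mathcal M(n,d)$, condition (3) holds with probability at least $1-\delta$. If $K$ has full column rank and condition number $\kappa(K)$, then with probability at least $0.99$,*
$$\Lambda\le C\,R\,\kappa(K)^2\log_2^{3/2}n.$$
*For $\delta=0$, the rule is deterministic and makes one pass.*

*Proof.* Use Lemma 5 if $\delta=0$. Otherwise use whichever of Lemmas 5 and 7 has the smaller bound. Replace $U$ by $\max\{1,U\}$ and set $\tau=\sigma=(2U)^{-1/2}$. Then $U\ge\|K\|^2$ implies (3), and $\Lambda=2\kappa(K)^2U/\|K\|^2$. □

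Under the assumptions of Theorem 1, $\kappa(K)=O(1)$ for most $K\in\mathcal S(n,d)$. The two theorems therefore match up to a factor $O(\log^{3/2}n)$.

## 4. Conclusion

We have determined, up to logarithmic factors, how the worst-case slowdown of a fixed preconditioner computed in row order depends on its budget and its probability of failure. On the test systems, the short steps of Pock and Chambolle are essentially forced on any rule that never fails and has a nearly linear budget. Neither non-diagonal output nor another $\theta\in[0,1]$ avoids them.

The result also shows where improvements are possible. One can accept a moderate failure probability, or check the steps along the trajectory by a line search [15]. One can also use operators that consult $K$ whenever they are applied, such as $(KK^T+\lambda I)^{-1}$. Line searches and such operators lie outside our model. For matrices with boundedly many nonzeros per row and column, such as image gradients, $R$ is bounded.

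Two questions remain open. We do not know whether Theorem 1 persists when passes may alternate between row and column order. Also, Theorem 2 attains the bound for each product $ps$, and we do not know whether it can be attained for every division of that product into passes and memory.
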